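\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\PP{{\mathbb P}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\e{{\bf e}}
\def\W{{\bf W}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\I{{\mathcal I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\begin{document}

\title{The Optimal Stability Exponent for Phase Retrieval from Multiple-Window Short-Time Fourier Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the stability of phase retrieval depends on the number $R$ of windows. For every $R\ge5$ we construct $R$ random windows of length $\ell$ such that, with high probability, any given signal with a connected support graph is determined by the magnitudes of its short-time Fourier transform. The noise amplification is $\ell^{1/(R-1)+o(1)}$, apart from the spectral gap of the graph and a power of the number of sections. No choice of $R$ windows has a smaller exponent when $\ell$ is at most $3/2$ times the separation between sections. The same exponent is optimal for oversampled Fourier measurements with $R$ masks. We also give a reconstruction algorithm that attains it for arbitrary noise.
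\end{abstract}

\section{Introduction}

In phase retrieval, a signal is sought when only the magnitudes of some linear measurements have been recorded. In ptychography and audio processing these are local Fourier measurements, and one may use several windows to compensate for the missing phases. This paper asks how much stability a given number of windows can provide.

Let $1\le L\le\ell\le N/2$ be integers such that $M=N/L$ is an integer. A window of length $\ell$ is an $N$-periodic sequence ${\bf w}$ with $w(-n)=0$ for $\ell\le n\le N-1$. The short-time Fourier transform (STFT) of $\x\in\CC^N$ with separation parameter $L$ is
\begin{equation}
X_{\bf w}(Lm,k)=N^{-1/2}\sum_{n=0}^{N-1}x(n)w(Lm-n)e^{-2\pi ikn/N},\quad 0\le m<M,\ 0\le k<N.
\end{equation}
For fixed $m$ it depends only on the restriction $\x_m\in\CC^\ell$ of $\x$ to the section $I_m=\{Lm,\ldots,Lm+\ell-1\}$, read modulo $N$. For a nonzero family $\W=\{{\bf w}_r\}_{r=1}^R$ of such windows, put
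$$\A\x=\big(|X_{{\bf w}_r}(Lm,k)|\big)_{r,m,k},\qquad \|\W\|^2=\max_n\sum_{r,m}|w_r(Lm-n)|^2 .$$
Thus $\|\W\|$ is the operator norm of the multiple-window STFT. The condition number at $\x\ne0$ is
\begin{equation}
\kappa(\x,\W)=\|\W\|\sup_{\y:\ \dist(\x,\y)>0}\frac{\dist(\x,\y)}{\|\A\x-\A\y\|},\qquad \dist(\x,\y)=\min_{|\gamma|=1}\|\y-\gamma\x\|.
\end{equation}
If it is finite, then $\A\x$ determines $\x$ among all signals, up to a global phase.

Uniqueness has been studied extensively; see \cite{eldar,jaganathan} for one window and \cite{grohs} for obstructions caused by sampling. Li, Cheng, Han, Sun and Shi \cite{li} considered the graph on the support of $\x$ in which two indices are adjacent if a shifted window sees both. They proved that its connectivity is necessary. They also proved that connectivity of a certain subgraph is sufficient, with an error estimate, under a rank condition that forces $R\ge L$. On the real line, Chen, Lu, Sun and Zhao showed that two compactly supported windows determine all nonseparable signals \cite{chen1}. Their error bounds for three windows require a nondegeneracy condition on the frequency samples \cite{chen2}. In Section \ref{necessary.section}, we give two lower bounds for the condition number. The first is $\lambda(\x)^{-1/2}$, where $\lambda(\x)$ is the spectral gap of a weighted support graph, cf. \cite{iwen,cheng}. The second has order $L^{1/(R-1)}$, and it applies to signals whose graph is a single vertex.

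The problem on one section is phase retrieval with $R$ masks. For a fixed but arbitrary signal of length $\ell$, the number of random masks known to suffice for convex recovery was reduced from $O(\log^4\ell)$ in \cite{candes} to $O(\log^2\ell)$ in \cite{gross}, and recently to $O(\log\ell)$ in \cite{huang}. Stable recovery with $O(\log\ell)$ masks is proved in \cite{cai}. The polarization design of \cite{bandeira} also uses $O(\log\ell)$ masks. These results do not say what can be achieved when $R$ is fixed. In Section \ref{sufficient.section}, we answer this question for every $R\ge5$: the optimal exponent is exactly $1/(R-1)$, see Theorems \ref{main.thm} and \ref{mask.thm}. For instance, five windows give noise amplification $\ell^{1/4+o(1)}$ on a section, with no assumption that the signal is flat, generic or nonvanishing.

The construction builds on the comparison of Fourier coefficients through modulated masks \cite{cesv}, on the propagation of relative phases along a graph of frequencies \cite{alexeev,bandeira}, and on the use of a small frequency shift \cite{chen1}. Two further ideas give the exact exponent. First, we nest the modulations, so that each generator of the frequency graph costs exactly one window, where polarization spends two or three. Second, the masked Fourier transform is small at only boundedly many points of each neighborhood in that graph, and these values can be recovered from a weak perturbation of the same windows.

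Finally, one wants to compute an approximation from corrupted magnitudes. In Section \ref{algorithm.section}, we describe an algorithm whose error obeys the same bound at every noise level.

Notation: $\|\cdot\|$ is the Euclidean norm of a vector; $\hat u(\omega)=\sum_{n=0}^{\ell-1}u(n)e^{-2\pi in\omega}$ for $u\in\CC^\ell$; products of vectors are componentwise; $\e_d$ is the $d$-th unit vector; and $\arg0=0$.

\section{Necessary Conditions on Stable Phase Retrieval}
\label{necessary.section}

For $\x\ne0$, a set $I\subset\ZZ_N$ and a function $f:\ZZ_N\to\CC$, let
$$\Var_I(f)=\min_{a\in\CC}\sum_{n\in I}|x(n)|^2|f(n)-a|^2 .$$
Define $\lambda(\x)$ to be the largest $\lambda\in[0,1]$ such that
\begin{equation}\label{gap.def}
\lambda\Var_{\ZZ_N}(f)\le\sum_{m=0}^{M-1}\Var_{I_m}(f)\quad\text{for all } f.
\end{equation}
Join two indices in the support of $\x$ if they lie in a common section. This is the graph of \cite{li} when one window has no zeros on its $\ell$ sites. The right side of \eqref{gap.def} is the Dirichlet form of this graph with edge weights $\sum_{m:\,n,n'\in I_m}|x(n)x(n')|^2/\|\x_m\|^2$. In particular, $\lambda(\x)>0$ if and only if the graph is connected.

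\begin{theorem}\label{lower.thm}
Let $R\ge2$.

(i) Every family $\W$ of $R$ windows of length $\ell$ satisfies $\kappa(\x,\W)\ge\lambda(\x)^{-1/2}$ for all $\x\ne0$.

(ii) Let $\ell\le3L/2$ and $K\ge1$, and let $\W$ be any deterministic or random family of $R$ windows of length $\ell$. Then there is a signal $\x$ with one nonzero component, and hence with $\lambda(\x)=1$, such that
$$\PP\{\kappa(\x,\W)\le K\}\le 4R(3K)^{R-1}/L.$$
\end{theorem}

Part (i) is the familiar instability under slowly varying phases \cite{iwen,cheng}. Part (ii) is a quantitative form of the obstruction by coordinate signals in \cite{gross}. A related packing argument appears in \cite[Theorem 11]{bandeira}.

\begin{proof}
(i) Taking $\y=0$ shows that $\kappa\ge1$. For real $f$, take $\y=e^{itf}\x$ and let $t\to0$. Then $\dist(\x,\y)^2=t^2\Var_{\ZZ_N}(f)+o(t^2)$, while
$$\|\A\x-\A\y\|^2\le\|\W\|^2\sum_m\dist(\x_m,\y_m)^2=t^2\|\W\|^2\sum_m\Var_{I_m}(f)+o(t^2).$$
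So \eqref{gap.def} holds with $\lambda=\kappa^{-2}$ for real $f$. It extends to complex $f$ by separating real and imaginary parts.

(ii) There are at least $L/2$ indices $n$ with $\ell-L\le n<L$, and they lie in no section other than $I_0$. For such $n$, put ${\bf a}_n=(|w_r(-n)|)_r\in\RR^R$. If ${\bf a}_n=0$, then $\kappa(\e_n,\W)=\infty$. If ${\bf a}_n,{\bf a}_{n'}\ne0$ and $n\ne n'$, then $\y=\|{\bf a}_n\|\,\|{\bf a}_{n'}\|^{-1}\e_{n'}$ satisfies $\dist(\e_n,\y)\ge1$ and
$$\|\A\e_n-\A\y\|\le\|\W\|\,\Big\|\frac{{\bf a}_n}{\|{\bf a}_n\|}-\frac{{\bf a}_{n'}}{\|{\bf a}_{n'}\|}\Big\|.$$
The indices with $\kappa(\e_n,\W)\le K$ therefore give $1/K$-separated points on the unit sphere of $\RR^R$. By comparing volumes, their number is at most $(2K+1)^R-(2K-1)^R\le2R(3K)^{R-1}$. Taking expectations and averaging over $n$ gives the result.
\end{proof}

For general $\ell$, the same proof applies to the indices $0\le n<L$ with $R\lceil\ell/L\rceil$ in place of $R$.

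\section{A Sufficient Condition for Stable Phase Retrieval}
\label{sufficient.section}

Our main result shows that the exponent in Theorem \ref{lower.thm} can be attained at every signal.

\begin{theorem}\label{main.thm}
Let $R\ge5$ and $\varepsilon>0$. There is $C=C(R,\varepsilon)$ with the following property. For all $L,\ell,N$ as above and $0<\delta<1$, there is a random family $\W$ of $R$ windows of length $\ell$ such that, for every nonzero $\x\in\CC^N$,
\begin{equation}\label{main.eq}
\kappa(\x,\W)\le C(M/\delta)^C\,\ell^{\frac1{R-1}+\varepsilon}\,\lambda(\x)^{-1/2}
\end{equation}
with probability at least $1-\delta$.
\end{theorem}

Let $\kappa^*$ be the infimum of all $K$ for which some random family of $R$ windows of length $\ell$ satisfies $\PP\{\kappa(\x,\W)\le K\lambda(\x)^{-1/2}\}\ge1/2$ for every $\x\ne0$. Theorems \ref{lower.thm} and \ref{main.thm} determine its growth.

\begin{corollary}
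Fix $R\ge5$. If $L\to\infty$ with $L\le\ell\le3L/2$ and $N=L^{1+o(1)}$, then
$$\kappa^*=L^{\frac1{R-1}+o(1)}.$$
\end{corollary}

We now construct the windows. Put $D=R-1\ge4$, and take integers $s\ge9$ and $T$ with
\begin{equation}\label{T.eq}
T\ge T_0(R,s),\qquad T^{s-8}\ge\ell,
\end{equation}
where $T_0$ is sufficiently large. Below, $C$ and $c$ denote positive constants depending on $R$ and $s$, whereas $b$ denotes an exponent that \emph{depends only on $R$}. All three may change from line to line. By \eqref{T.eq}, factors $C$ and $\log(2\ell)$ can be absorbed into $T$.

Choose a prime $Q\in[\ell T^6,2\ell T^6]$, and set
$$\Omega=Q^{-1}\ZZ/\ZZ,\quad \rho=T^{-6},\quad n_0=(27s)^2,\quad \Lambda=\{2^k:0\le k<2n_0+s\},\quad t_*=\max\Lambda .$$
We write $\|f\|_\Omega^2=Q^{-1}\sum_{\omega\in\Omega}|f(\omega)|^2$. Let $\theta_1=1/Q$, and take the following independent random variables:
\begin{itemize}
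\item $\theta_2,\ldots,\theta_D$, uniform on $\Omega$;
\item $p_t$, $t\in\Lambda$, uniform on the unit circle;
\item the real and imaginary parts of $\psi(n)$, $n\ge0$, uniform on $[-2,-1]\cup[1,2]$.
\end{itemize}
For functions $z$ on $\ZZ^D$, let $(S_dz)(j)=z(j+\e_d)$. Define
\begin{equation}\label{operators.def}
\begin{split}
A_1&=1+iS_1+\rho\sum_{t\in\Lambda}p_tS_D^t,\\
A_d&=1+\rho S_dA_{d-1},\qquad B_d=1+i\rho S_dA_{d-1},\qquad 2\le d\le D,
\end{split}
\end{equation}
and let
$$(U_1,\ldots,U_R)=(1,B_2,\ldots,B_D,A_D).$$
The operators $A_1,\ldots,A_{D-1}$ are not in this list. Their magnitudes will be inferred from the others. Let $u_r(n)$ be the result of substituting $e^{-2\pi in\theta_d}$ for each $S_d$ in $U_r$. Our windows are
\begin{equation}\label{windows.def}
w_r(-n)=u_r(n)\psi(n),\qquad 0\le n<\ell,\ 1\le r\le R.
\end{equation}

For $\x\in\CC^\ell$, write $X_r=\widehat{u_r\psi\x}$ and $X=X_1$. Define $Y_r$ and $Y$ from $\y\in\CC^\ell$ in the same way. With $\theta=(\theta_1,\ldots,\theta_D)$ and $z_\omega(j)=X(\omega+j\cdot\theta)$, we have
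\begin{equation}\label{symbol.eq}
(U_rz_\omega)(j)=X_r(\omega+j\cdot\theta).
\end{equation}
Theorem \ref{main.thm} rests on the following result for a single section.

\begin{theorem}\label{mask.thm}
Let $R\ge5$ and $N\ge2\ell$, and assume \eqref{T.eq}. For every $\x\in\CC^\ell$, with probability at least $1-CT^{-c}$,
$$\dist(\x,\y)\le T^b\ell^{\frac1{R-1}}\Big(\frac1N\sum_{r=1}^R\sum_{k=0}^{N-1}\big(|X_r(k/N)|-|Y_r(k/N)|\big)^2\Big)^{1/2}\quad\text{for all }\y\in\CC^\ell .$$
\end{theorem}

Since $b$ does not depend on $s$, the factor $T^b$ can be made $O(\ell^\varepsilon)$. The proof of Theorem \ref{lower.thm}(ii), applied to all $\ell$ coordinate signals, shows that no $R$ masks have an exponent below $1/(R-1)$.

Three lemmas are used in the proof. The first contains all the probabilistic estimates.

\begin{lemma}\label{random.lem}
Let $\x\in\CC^\ell$ with $\|\x\|=1$. With probability at least $1-CT^{-c}$, the following hold.
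\begin{itemize}
\item[(a)] $|X(\omega)|\le T$ and $|X(\omega+\theta_1)-X(\omega)|\le T^{-4}$ for all real $\omega$.
\item[(b)] For every $\omega\in\Omega$, fewer than $s$ integer points $j\in\{0\}\times[-6t_*,6t_*]^{D-1}$ satisfy $|X(\omega+j\cdot\theta)|<1/T$.
\item[(c)] For every $\omega\in\Omega$, any $s$ elements of $\Lambda$ include two elements $t,t'$ with $|\sin(\phi_t-\phi_{t'})|\ge1/T$, where $\phi_t=\arg p_t-\arg X(\omega-t\theta_D)$.
\item[(d)] Every $f:\Omega\to\CC$, with mean value $f_\Omega$, satisfies
$$\|f-f_\Omega\|_\Omega\le\Gamma\Big(\sum_{d=1}^D\|f(\cdot+\theta_d)-f\|_\Omega^2\Big)^{1/2},\qquad \Gamma:=T^3\ell^{1/D}.$$
\end{itemize}
\end{lemma}

The second lemma solves the problem near one frequency. Consider the integer boxes
$$\B_0=\{0,1\}^{D-1}\times\{0,\ldots,s\},\qquad \B_1=[-3t_*,3t_*]^D,\qquad \B_2=[-6t_*,6t_*]^D .$$
At points of $\B_1$, the operators in \eqref{operators.def} use only values on $\B_2$. We call $z:\B_2\to\CC$ \emph{admissible} if $|z|\le4T$ and $|S_1z-z|\le4T^{-4}$ wherever these expressions are defined.

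\begin{lemma}\label{local.lem}
Assume (a)--(c), and let $\omega\in\Omega$. Suppose that $z'$ is admissible and that $\big||U_rz'|^2-|U_rz_\omega|^2\big|\le\eta$ on $\B_1$ for all $r$. Then there is a unimodular $\gamma$ such that $|z'-\gamma z_\omega|\le T^b\eta$ on $\B_0$.
\end{lemma}

The third lemma transfers the data to $\Omega$. Given nonnegative numbers $a_r(k)$, put
\begin{equation}\label{interp.def}
\xi^2=\frac1N\sum_{r,k}\big(a_r(k)-|X_r(k/N)|\big)^2,\qquad F_r(\omega)=\frac1N\sum_{k=0}^{N-1}a_r(k)^2\sum_{|n|<\ell}e^{2\pi in(\omega-k/N)} .
\end{equation}
As $N\ge2\ell$, we have $F_r=|Y_r|^2$ whenever $a_r(k)=|Y_r(k/N)|$.

\begin{lemma}\label{interp.lem}
Assume (a). Let $\chi_r=F_r-|X_r|^2$ and $g=\sum_r\min(|\chi_r|,|\chi_r|^{1/2})$. Then $\|g\|_\Omega\le CT\xi$.
\end{lemma}

We first deduce the two theorems, and then prove the lemmas.

\begin{proof}[Proof of Theorem \ref{mask.thm}]
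Take $a_r(k)=|Y_r(k/N)|$ in \eqref{interp.def}. If $\x=0$, then $\|\y\|\le\|\psi\y\|\le\xi$. Otherwise normalize $\|\x\|=1$, and assume (a)--(d). Then
$$|Y|\le T+|\chi_1|^{1/2}\le2T+g.$$
With normalized convolution on $\Omega$, we have $Y(\cdot+\theta_1)-Y={\mathcal K}*Y$, where
$${\mathcal K}(\omega)=\sum_{n=0}^{\ell-1}(e^{-2\pi in/Q}-1)e^{-2\pi in\omega}.$$
Summation by parts bounds the mean of $|{\mathcal K}|$ on $\Omega$ by $C(\ell/Q)\log(2\ell)\le T^{-5}/2$. Hence
$$|Y(\cdot+\theta_1)-Y|\le T^{-4}+|{\mathcal K}|*g .$$
Set
$$\eta(\omega)=\max_{j\in\B_2}\,(g+|{\mathcal K}|*g)(\omega+j\cdot\theta),$$
so that $\|\eta\|_\Omega\le CT\xi$ by Lemma \ref{interp.lem}.

Let $z'(j)=Y(\omega+j\cdot\theta)$. If $\eta(\omega)\le T^{-4}$, then $z'$ is admissible, and Lemma \ref{local.lem} applies by \eqref{symbol.eq}. If $\eta(\omega)>T^{-4}$, then $|z'-z_\omega|\le3T+\eta(\omega)\le4T^5\eta(\omega)$. In both cases there is a unimodular $\gamma(\omega)$ with
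\begin{equation}\label{localphase.eq}
|Y(\omega+j\cdot\theta)-\gamma(\omega)X(\omega+j\cdot\theta)|\le T^b\eta(\omega),\qquad j\in\B_0 .
\end{equation}

Fix $d$. By (b), we have $|X(\omega+\theta_d+k\theta_D)|\ge1/T$ for some $0\le k<s$. This frequency is covered by \eqref{localphase.eq} both at $\omega$ and at $\omega+\theta_d$. Thus
$$|\gamma(\omega+\theta_d)-\gamma(\omega)|\le T^b\big(\eta(\omega)+\eta(\omega+\theta_d)\big).$$
Let $\gamma_0$ be a unimodular number nearest to the mean $\gamma_\Omega$. By (d),
$$\|\gamma-\gamma_0\|_\Omega\le2\|\gamma-\gamma_\Omega\|_\Omega\le T^b\Gamma\xi .$$
Parseval's identity and \eqref{localphase.eq} with $j=0$ now give
$$\|\y-\gamma_0\x\|\le\|Y-\gamma_0X\|_\Omega\le T^b\|\eta\|_\Omega+T\|\gamma-\gamma_0\|_\Omega\le T^b\ell^{1/D}\xi ,$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main.thm}]
We may assume that $\lambda=\lambda(\x)>0$. We claim that all $\y\in\CC^N$ satisfy
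\begin{equation}\label{glue.eq}
\dist(\x,\y)\le3\lambda^{-1/2}v,\qquad v^2:=\sum_m\dist(\x_m,\y_m)^2 .
\end{equation}
This is a local-to-global inequality of the kind studied in \cite{cheng}. Let $f=\y/\x$ on the support of $\x$. Since the sections cover $\ZZ_N$,
$$\sum_m\Var_{I_m}(f)+\sum_{n:\,x(n)=0}|y(n)|^2\le v^2\quad\text{and}\quad\big|\|\y\|-\|\x\|\big|\le\big\||\y|-|\x|\big\|\le v .$$
By \eqref{gap.def}, some $a\in\CC$ satisfies $\|\y-a\x\|\le\lambda^{-1/2}v$. Then $\big||a|-1\big|\,\|\x\|\le(1+\lambda^{-1/2})v$, and \eqref{glue.eq} follows.

With $b$ as in Theorem \ref{mask.thm}, choose $s$ so that $b/(s-8)\le\varepsilon$. Let $T$ be the least integer satisfying \eqref{T.eq} and $MCT^{-c}\le\delta$. Then $T^b\le C(M/\delta)^C\ell^\varepsilon$. With probability at least $1-\delta$, Theorem \ref{mask.thm} applies to all $M$ sections of $\x$, and therefore $v\le T^b\ell^{1/D}\|\A\x-\A\y\|$ for all $\y$. Together with \eqref{glue.eq} and $\|\W\|\le C\sqrt M$, this proves \eqref{main.eq}.
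\end{proof}

\begin{proof}[Proof of Lemma \ref{random.lem}]
(a) By Bernstein's inequality, the supremum of $|\hat u|$ is at most twice its maximum over $7\ell$ equally spaced points. Hoeffding's inequality then gives, for every fixed $u\in\CC^\ell$,
\begin{equation}\label{sup.eq}
\PP\big\{\sup|\widehat{\psi u}|>t\|u\|\big\}\le C\ell e^{-ct^2}.
\end{equation}
Taking $u=\x$ and $t=T$ proves the first bound. The second follows from Bernstein's inequality, because $2\pi\ell T/Q\le T^{-4}$.

(b) The box has at most $C$ subsets of size $s$, so we may fix one of them, say $J$. We must show that
\begin{equation}\label{J.eq}
\max_{j\in J}|X(\omega+j\cdot\theta)|\ge1/T\quad\text{for all }\omega\in\Omega
\end{equation}
with probability at least $1-CT^{-c}$. If $\ell<s$, pad $\x$ with zeros to length $s$. For a set $\I$ of $s$ signal indices, let
$$\Delta_\I(\theta)=\det\big(e^{-2\pi in\,j\cdot\theta}\big)_{j\in J,\,n\in\I}.$$
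We first show that, uniformly in $\I$,
\begin{equation}\label{det.eq}
\PP\{|\Delta_\I(\theta)|<T^{-1/8}\}\le CT^{-c}.
\end{equation}

Choose ${\bf v}\in\{0\}\times\ZZ^{D-1}$ such that the numbers $j\cdot{\bf v}$, $j\in J$, are distinct. For any $\theta$, the function $t\mapsto\Delta_\I(\theta+t{\bf v})$ is a trigonometric polynomial with at most $s!$ terms. By the rearrangement inequality, its highest frequency comes from exactly one permutation, so its leading coefficient is unimodular. Lawton's theorem \cite[Theorem 1]{lawton} states that a monic polynomial with $k\ge2$ nonzero coefficients has modulus at most $y$ on a subset of the unit circle of measure at most $C_ky^{1/(k-1)}$, whatever its degree. The case of one term is trivial. By Fubini's theorem, $|\Delta_\I|\le2T^{-1/8}$ has probability at most $CT^{-c}$ when $\theta_2,\ldots,\theta_D$ are uniform on $\RR/\ZZ$. Rounding these variables down to $\Omega$ changes $\Delta_\I$ by at most $C\ell/Q\le CT^{-6}$. This proves \eqref{det.eq}.

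Let $\I_0$ index $s$ largest components of $\x$ in modulus, and put $\mu=\sum_{n\notin\I_0}|x(n)|^2$.

Suppose first that $\mu\le1/T$. By \eqref{sup.eq} and \eqref{det.eq}, outside an event of probability $CT^{-c}$, the indices outside $\I_0$ contribute at most $T^{-1/4}$ to $X$ at every frequency, and $|\Delta_{\I_0}|\ge T^{-1/8}$. The matrix defining $\Delta_{\I_0}$ has norm at most $s$, so its least singular value is at least $s^{1-s}T^{-1/8}$. For every $\omega$, the vector $(\psi(n)x(n)e^{-2\pi in\omega})_{n\in\I_0}$ has norm at least one. The maximum in \eqref{J.eq} is therefore at least $s^{-s}T^{-1/8}-T^{-1/4}\ge1/T$.

Suppose next that $\mu>1/T$. Give each $\I$ the weight $\pi_\I=\prod_{n\in\I}|x(n)|^2$. Choosing the elements of $\I$ one at a time shows that $\sum_\I\pi_\I\ge\mu^s/s!$. By \eqref{det.eq} and Markov's inequality, outside an event of probability $CT^{-c}$, the sets with $|\Delta_\I|\ge T^{-1/8}$ carry at least half of the total weight. Fix such a $\theta$. By the Cauchy--Binet formula, the matrix $G=(x(n)e^{-2\pi in(\omega+j\cdot\theta)})_{j\in J,\,n}$ satisfies
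$$\det(GG^H)=\sum_\I\pi_\I|\Delta_\I|^2\ge T^{-s-1}.$$

We use the following theorem of Rudelson and Vershynin \cite[Theorem 1.1]{rudelson}. If a real random vector has independent coordinates with densities at most $K$, then its orthogonal projection onto any $k$-dimensional subspace has density at most $(C_0K)^k$, with $C_0$ an absolute constant. Since $(GG^H)^{-1/2}G$ has orthonormal rows, the vector $G\psi=(X(\omega+j\cdot\theta))_{j\in J}$ has density at most $C/\det(GG^H)$ on $\CC^s$. Hence all its entries have modulus below $1/T$ with probability at most $CT^{1-s}$. By \eqref{T.eq},
\begin{equation}\label{union.eq}
QT^{1-s}\le2/T,
\end{equation}
so a union bound over $\omega$ gives \eqref{J.eq}.

(c) Given $\psi$, $\theta$ and $\omega$, the angles $\phi_t$ are independent and uniform. Among $s$ specified angles, the probability that each differs from the first by an angle whose sine has modulus below $1/T$ is at most $T^{1-s}$. Now use \eqref{union.eq}.

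(d) Put $h=Q^{-1/D}/T$, and let $\langle\cdot\rangle$ denote the distance to $\ZZ$. At most $2hQ$ nonzero $k\in\ZZ_Q$ satisfy $\langle k\theta_1\rangle\le h$, and there are none unless $h\ge1/Q$. Since $Q$ is prime, each such $k$ satisfies $\langle k\theta_d\rangle\le h$ for all $d\ge2$ with probability at most $(3h)^{D-1}$. So, with probability at least $1-(3/T)^D$,
$$\sum_{d=1}^D|e^{2\pi ik\theta_d}-1|^2\ge16h^2\ge\Gamma^{-2}\quad\text{for all }k\ne0 .$$
Expanding $f$ in the characters of $\Omega$ gives (d).
\end{proof}

\begin{proof}[Proof of Lemma \ref{local.lem}]
Put $z=z_\omega$, and write $a\approx a'$ for $|a-a'|\le T^b\eta$. In the argument below, the number of successive multiplications and divisions is bounded in terms of $D$. The parameter $s$ affects only the number of errors that are added. This is why $b$ is independent of $s$. We may assume that $\eta$ is so small that every such error is at most $T^{-4}$. Otherwise the conclusion follows, with a larger $b$, from $|z'-z|\le8T$.

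Call $j\in\B_2$ \emph{good} if $|z(j)|\ge1/T$, and \emph{bad} otherwise. At good points of $\B_1$, the hypothesis for $U_1=1$ gives $|z'|\ge1/(2T)$, and the ratio $\sigma=z'/z$ satisfies $|\sigma|\approx1$.

\emph{Step 1: Undoing the nested modulations.} At good points of $\B_1$, put
$$\zeta_d=\rho\,(S_dA_{d-1}z)/z,\qquad 2\le d\le D,$$
and define $\zeta_d'$ from $z'$ likewise. By admissibility, $|\zeta_d|,|\zeta_d'|\le CT^{-4}$. Moreover,
$$A_dz=(1+\zeta_d)z,\qquad B_dz=(1+i\zeta_d)z,$$
and the same holds for $z'$. Expanding the squares shows that, for $|\zeta|,|\zeta'|\le1/4$,
\begin{equation}\label{circles.eq}
|\zeta-\zeta'|\le\big||1+\zeta|^2-|1+\zeta'|^2\big|+\big||1+i\zeta|^2-|1+i\zeta'|^2\big| .
\end{equation}

We claim that
\begin{equation}\label{induct.eq}
\zeta_d'(j)\approx\zeta_d(j)\quad\text{and}\quad|A_{d-1}z'(j+\e_d)|^2\approx|A_{d-1}z(j+\e_d)|^2
\end{equation}
whenever all the points $j-\sum_{k\in J}\e_k$, $J\subset\{d+1,\ldots,D\}$, are good points of $\B_1$. We use downward induction on $d$. First, $|A_dz'(j)|^2\approx|A_dz(j)|^2$. For $d=D$ this is a hypothesis of the lemma, and for $d<D$ it is \eqref{induct.eq} for $d+1$ at $j-\e_{d+1}$. The corresponding relations for $B_d$ and for the identity are hypotheses. Dividing by $|z'(j)|^2\approx|z(j)|^2$ and applying \eqref{circles.eq} gives the first relation in \eqref{induct.eq}. It implies
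\begin{equation}\label{edge.eq}
A_{d-1}z'(j+\e_d)\approx\sigma(j)\,A_{d-1}z(j+\e_d),
\end{equation}
which gives the second.

\emph{Step 2: Propagation in planes.} Let $\Pi=[-2t_*,2t_*]^2\cap\ZZ^2$ and ${\mathcal H}=\{0,1,2\}\times\{0,1\}^{D-3}$. We write points of ${\mathcal H}\times\Pi$ as $j=(h,q)$. Call $q\in\Pi$ \emph{safe} if no bad point with first coordinate in $\{0,1,2\}$ has its last two coordinates in $q+\{-1,0,1\}^2$. By (b), at most $27s$ positions $q$ are unsafe.

Let $E$ be the set of positions in $\Pi$ whose row and column both contain an unsafe position. Then $|E|\le n_0$. Its complement $\Pi\setminus E$ is the union of all entirely safe rows and columns. There is at least one of each, so $\Pi\setminus E$ is connected.

Let $j=(h,q)$ with $q$ safe. Then \eqref{edge.eq} holds for all $d\ge2$. Applying \eqref{induct.eq} with $d=2$ at $j-\e_2$ also gives
\begin{equation}\label{A1.eq}
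|A_1z'(j)|^2\approx|A_1z(j)|^2 .
\end{equation}
For $d\ge3$, we can apply \eqref{induct.eq} for $d-1$ at $j+\e_d$. This gives
$$A_{d-1}z'(j+\e_d)\approx\sigma(j+\e_d)A_{d-1}z(j+\e_d),\qquad |A_{d-1}z(j+\e_d)|\ge1/(2T).$$
Comparison with \eqref{edge.eq} yields
\begin{equation}\label{sigma.eq}
\sigma(j+\e_d)\approx\sigma(j),\qquad 3\le d\le D .
\end{equation}
Since $D\ge4$, this covers both directions of $\Pi$. Hence there are unimodular numbers $\gamma_h$ with
\begin{equation}\label{plane.eq}
z'(h,q)\approx\gamma_hz(h,q),\qquad h\in{\mathcal H},\ q\in\Pi\setminus E .
\end{equation}

\emph{Step 3: Comparing the planes.} Fix $q=(q_1,0)$ such that the line through $q$ in the last coordinate direction is entirely safe, and let $j=(h,q)$. By \eqref{sigma.eq}, $\gamma_{h+\e_d}\approx\gamma_h$ whenever $3\le d\le D-2$ and both indices belong to ${\mathcal H}$.

For the first direction, let $h_1\in\{0,1\}$ and $\tau=\gamma_{h+\e_1}/\gamma_h$. Admissibility of $z$ and $z'$, together with \eqref{plane.eq}, gives $|\tau-1|\,|z(j)|\le CT^{-4}$. Thus $|\tau-1|\le CT^{-3}$. Put $a=A_1z(j)-iz(j+\e_1)$. By \eqref{plane.eq},
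$$A_1z'(j)\approx\gamma_h\big(a+i\tau z(j+\e_1)\big),$$
so \eqref{A1.eq} becomes ${\rm Im}\big((\tau-1)z(j+\e_1)\bar a\big)\approx0$. Here $z(j+\e_1)\bar a=|z(j)|^2(1+O(T^{-3}))$. As $\tau$ is unimodular and close to $1$, this imaginary part has modulus at least $|\tau-1|/(2T^2)$. Therefore $\tau\approx1$.

For the second direction, let $h_1=h_2=0$. By \eqref{plane.eq} and the preceding paragraph,
$$A_1z'(j+\e_2)\approx\gamma_{h+\e_2}A_1z(j+\e_2).$$
On $\B_1$ we have
\begin{equation}\label{A1size.eq}
A_1z=(1+i)z+O(T^{-4}),
\end{equation}
so $|A_1z(j+\e_2)|\ge1/T$. Comparison with \eqref{edge.eq} for $d=2$ gives $\gamma_{h+\e_2}\approx\gamma_h$.

These comparisons connect ${\mathcal H}$. After multiplying $z'$ by a unimodular constant, we have
\begin{equation}\label{offE.eq}
z'\approx z\quad\text{on }{\mathcal H}\times(\Pi\setminus E).
\end{equation}

\emph{Step 4: The exceptional points.} Let $j_0=(h,q)\in\B_0$ with $q\in E$, and put $Z=z'(j_0)-z(j_0)$. Consider those $t\in\Lambda$ for which
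$$q-(0,t)\notin E\quad\text{and}\quad q+(0,t'-t)\notin E\ \text{ for all }t'\in\Lambda\setminus\{t\}.$$
All these positions lie in $\Pi$. A nonzero integer has at most one representation as a difference of two powers of two. So each of the two conditions excludes at most $n_0$ values of $t$, and at least $s$ values remain.

For any remaining $t$, put $j=j_0-t\e_D$. Every point entering $A_1z'(j)$, except $j_0$, is covered by \eqref{offE.eq}. Hence $A_1z'(j)\approx A_1z(j)+\rho p_tZ$. By \eqref{A1.eq},
$$2\,{\rm Re}\big(\overline{A_1z(j)}\,p_tZ\big)+\rho|Z|^2\approx0 .$$
Using \eqref{A1size.eq}, $\rho|Z|\le8T^{-5}$ and $|z(j)|\ge1/T$, we obtain
$$\big|{\rm Re}\big(e^{i\phi_t}(1-i)Z\big)\big|\le CT^{-3}|Z|+T^b\eta,$$
where $\phi_t$ is the angle in (c) at the frequency $\omega+j_0\cdot\theta$. For every $v\in\CC$,
$$|{\rm Re}(e^{i\phi}v)|+|{\rm Re}(e^{i\phi'}v)|\ge|v|\,|\sin(\phi-\phi')|.$$
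Choosing two of the remaining values as in (c) gives $|Z|/T\le CT^{-3}|Z|+T^b\eta$. Thus $Z\approx0$. With \eqref{offE.eq}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{interp.lem}]
Let $v_r(k)=a_r(k)-|X_r(k/N)|$. Then $\chi_r=\chi_r'+\chi_r''$, where $\chi_r'$ and $\chi_r''$ are obtained from the formula for $F_r$ by replacing $a_r(k)^2$ with $2|X_r(k/N)|v_r(k)$ and $v_r(k)^2$ respectively. Since $|X_r|\le3T$ and $N,Q\ge2\ell$, Bessel's inequality gives $\|\chi_r'\|_\Omega\le6T\xi$. The usual bound for the Dirichlet kernel shows that the mean of $|\chi_r''|$ on $\Omega$ is at most $C\log(2\ell)\xi^2$. It remains to note that $\min(|\chi_r|^2,|\chi_r|)\le4|\chi_r'|^2+2|\chi_r''|$.
\end{proof}

\section{Reconstruction Algorithm and Error Estimates}
\label{algorithm.section}

Take the windows \eqref{windows.def}, and suppose that $\A\x+{\pmb\epsilon}$ is observed. We replace negative entries by zero, which does not increase the noise. For each section $m$, let $a_r(k)$ be $\sqrt N$ times the observed entry $(r,m,k)$, and perform Steps 1--3 below. Step 3 is a form of angular synchronization \cite{singer}.

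\begin{itemize}
\item[1.] Compute the functions $F_r$ in \eqref{interp.def} on $\Omega$, and put $\nu=(N^{-1}\sum_ka_1(k)^2)^{1/2}$.

\item[2.] For each $\omega\in\Omega$, find $z_\omega':\B_2\to\CC$ that minimizes
$$\max_{r,\ j\in\B_1}\big||U_rz'(j)|^2-F_r(\omega+j\cdot\theta)\big|$$
subject to $|z'|\le T\nu$ and $|S_1z'-z'|\le T^{-4}\nu$.

\item[3.] Let $\alpha_d(\omega)$ be the unimodular phase of $\sum_{k=0}^{s-1}z_\omega'(\e_d+k\e_D)\overline{z'_{\omega+\theta_d}(k\e_D)}$. Find an eigenvector $f$ that minimizes
$${\mathcal E}(f)=\sum_{d=1}^D\|f-\alpha_df(\cdot+\theta_d)\|_\Omega^2\quad\text{subject to}\quad\|f\|_\Omega=1 .$$
Put $\tilde f=f/\max(1,|f|)$ and $\tilde X(\omega)=\overline{\tilde f(\omega)}z_\omega'(0)$. Let $\tilde\x_m$ be the vector $u\in\CC^\ell$ that minimizes $\|\widehat{\psi u}-\tilde X\|_\Omega$, regarded as a function on $I_m$.

\item[4.] Let $O_m=\{L(m+1),\ldots,Lm+\ell-1\}$, and call the norm of $\tilde\x_m-\tilde\x_{m+1}$ on $O_m$ the $m$-th mismatch, with $m$ read modulo $M$. For each $m_0$, multiply $\tilde\x_{m_0+1},\ldots,\tilde\x_{m_0+M-1}$ in turn by a unimodular constant that minimizes the mismatch with the preceding section. Keep a choice of $m_0$ for which the largest of the $M$ mismatches is least. Output the signal $\x_{\pmb\epsilon}$ that agrees with $\tilde\x_m$ on the first $L$ indices of each $I_m$.
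\end{itemize}

For fixed $R$ and $s$, each problem in Step 2 is semialgebraic, with a bounded number of variables and constraints of bounded degree. The algorithm consists of $MQ$ such problems, $M$ eigenvector computations of size $Q$, and polynomially many further operations. With the parameters chosen as in Theorem \ref{main.thm}, $Q$ is polynomial in $N/\delta$.

\begin{theorem}
Let $R\ge5$, $\varepsilon>0$ and $0<\delta<1$. The parameters $s$ and $T$ can be chosen so that the following holds with $C=C(R,\varepsilon)$. For every $\x$ with $\lambda(\x)>0$, with probability at least $1-\delta$,
$$\dist(\x,\x_{\pmb\epsilon})\le C(M/\delta)^C\,\ell^{\frac1{R-1}+\varepsilon}\,\lambda(\x)^{-1/2}\,\frac{\|{\pmb\epsilon}\|}{\|\W\|}$$
simultaneously for all real noise vectors ${\pmb\epsilon}$.
\end{theorem}

\begin{proof}
Assume that (a)--(d) hold for each nonzero section after normalization. We first show that
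\begin{equation}\label{sectionerror.eq}
\dist(\x_m,\tilde\x_m)\le T^b\ell^{1/D}\xi,
\end{equation}
where $\xi\le\|{\pmb\epsilon}\|$ is the noise level \eqref{interp.def} of the section. We have $\big|\nu-\|\psi\x_m\|\big|\le\xi$ and $\|\tilde\x_m\|\le T\nu$. So \eqref{sectionerror.eq} is clear if $\xi\ge\|\x_m\|/4$.

Otherwise we may normalize $\|\x_m\|=1$, so that $1\le\nu\le4$. Then $z_\omega$ is feasible in Step 2, and $z_\omega'$ is admissible. Let $\eta(\omega)=\max_{j\in\B_1}g(\omega+j\cdot\theta)$, with $g$ as in Lemma \ref{interp.lem}. If $\eta(\omega)<1$, minimality gives $\big||U_rz_\omega'|^2-|U_rz_\omega|^2\big|\le2\eta(\omega)$ on $\B_1$. By Lemma \ref{local.lem}, or trivially if $\eta(\omega)\ge1$, there is a unimodular $\gamma(\omega)$ such that
\begin{equation}\label{alglocal.eq}
|z_\omega'-\gamma(\omega)z_\omega|\le T^b\eta(\omega)\quad\text{on }\B_0 .
\end{equation}
Up to an error $T^b(\eta(\omega)+\eta(\omega+\theta_d))$, the sum in Step 3 is therefore
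$$\gamma(\omega)\overline{\gamma(\omega+\theta_d)}\sum_{k=0}^{s-1}|X(\omega+\theta_d+k\theta_D)|^2 .$$
The last sum is at least $T^{-2}$ by (b). Hence, by Lemma \ref{interp.lem},
$$\beta:={\mathcal E}(\gamma)^{1/2}=\Big(\sum_d\big\|\alpha_d-\gamma\,\overline{\gamma(\cdot+\theta_d)}\big\|_\Omega^2\Big)^{1/2}\le T^b\xi .$$

By minimality, ${\mathcal E}(f)\le\beta^2$. Applying (d) to $|f|$ and using $\|f\|_\Omega=1$ gives $\big\||f|-1\big\|_\Omega\le2\Gamma\beta$. Projection onto the unit disc is a contraction that commutes with rotations, so ${\mathcal E}(\tilde f)\le\beta^2$ as well. Since $|\tilde f|\le1$, the function $\varphi=\tilde f\bar\gamma$ satisfies
$$\sum_d\|\varphi(\cdot+\theta_d)-\varphi\|_\Omega^2\le4\beta^2,\qquad\big\||\varphi|-1\big\|_\Omega\le2\Gamma\beta .$$
By (d), $\varphi$ is within $6\Gamma\beta$ of a unimodular constant. By \eqref{alglocal.eq}, $|\tilde X-\bar\varphi X|\le T^b\eta$. Now \eqref{sectionerror.eq} follows from (a) and Parseval's identity.

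Let $v=T^b\ell^{1/D}\|{\pmb\epsilon}\|$ be a common bound for the errors \eqref{sectionerror.eq}. In Step 4, consider an $m_0$ for which $\x$ has the least norm on $O_{m_0-1}$ among all overlaps. Each of the $M-1$ minimized mismatches is at most $2v$. After the rotations, choose unimodular $\gamma_m$ with $\|\tilde\x_m-\gamma_m\x_m\|\le v$. On those $M-1$ overlaps,
$$|\gamma_m-\gamma_{m+1}|\,\|\x|_{O_m}\|\le4v .$$
By the choice of $m_0$ and the triangle inequality, the remaining mismatch is at most $4Mv$.

Thus all mismatches of the selected candidate are at most $4Mv$. Each $I_m$ consists of at most $M$ blocks of length at most $L$. On each block, $\x_{\pmb\epsilon}-\tilde\x_m$ is a sum of at most $M$ differences between consecutive sections. So the restriction of $\x_{\pmb\epsilon}$ to $I_m$ is within $5M^3v$ of $\x_m$, up to a phase. By \eqref{glue.eq},
$$\dist(\x,\x_{\pmb\epsilon})\le15M^4\lambda(\x)^{-1/2}v .$$
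Choose $s$ and $T$ as in the proof of Theorem \ref{main.thm}, with the present exponent $b$, and use $\|\W\|\le C\sqrt M$.
\end{proof}

\begin{remark}{\rm
As in \cite{candes,gross,huang}, the signal is fixed before the windows are drawn, while the competing signal and the noise may depend on the windows. We do not prove that one realization of the windows works for all signals. The power of $M/\delta$ in \eqref{main.eq} is large, and we do not claim that it is optimal. The constants, including the size of the problems in Step 2, are far too large for practical use.}
\end{remark}

\section{Conclusions}

For $R\ge5$ windows, a bounded number of sections and window length between $L$ and $3L/2$, the best noise amplification that can be guaranteed at an arbitrary given signal is $L^{1/(R-1)+o(1)}$, once the spectral gap of its support graph is taken into account. With suitable windows, no signal is essentially harder to recover than a single spike. The exponents for $R=2,3,4$, for larger overlaps, and for recovery of all signals with the same windows are not determined here.

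\end{document}
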